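\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\begin{center}
{\LARGE \textbf{Equilibrium Rank Analysis of a Depleting Portfolio Market
with Many Buyers and Independent Polyvariant Rankings}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.2in}

\noindent\textbf{ABSTRACT: }A market is studied in which $m$ buyers search
without recall through one portfolio of $N\geq m$ share packages, and each
purchase removes a package. Every buyer has $d$ private, independent, uniformly
random rankings and minimizes her expected sum of ranks; leaving empty-handed
counts as rank $N+1$. She observes only relative ranks and the departures of
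other buyers, and must pass her first offer. For fixed $d$, every Nash
equilibrium is shown to have mean loss of order
$N^{1-1/(d+1)}(N-m+1)^{-1/(d(d+1))}$. Thus, when $m=N$, buyers with $d$ criteria
fare, up to constant factors, like a lone buyer with $d+1$ criteria. For $d=1$
the classical limit $3.8695$ is replaced by order $\sqrt N$. The exact asymptotic
loss is found when $m/N\to\rho<1$. For $m=N$, the best coordinated search has
loss of order $\log^2N$ if $d=1$ and $N^{1-1/d}$ if $d\geq2$. Fees for passing
and a flat purchase gift cannot lower the equilibrium order, whereas staggered
opening rounds attain the coordinated order.

\bigskip
\noindent\textbf{Keywords:} Zeitnot market, secretary problem, expected rank,
Nash equilibrium, price of anarchy, asymptotic analysis

\medskip
\noindent\textbf{PACS Classification: }89.65.Gh, 02.50.Le

\section{Introduction}

A lone buyer who inspects $N$ objects in random order, sees only their relative
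ranks and cannot return to a rejected object still does remarkably well. In this
problem of Lindley \cite{Lin}, Chow, Moriguti, Robbins \& Samuels \cite{CMRS}
proved that the minimal expected rank tends to $3.8695\ldots$ With $d\geq2$
independent rankings, Samuels \& Chotlos \cite{SC} showed that the minimal
expected sum of ranks grows like $N^{1-1/d}$. Other goals with several criteria
have been treated by Gnedin \cite{Gn} and, recently, by Cristi et al.\ \cite{CKZ}.

Competition has entered the theory in several ways. Presman \& Sonin \cite{PS}
found the equilibrium of a best choice game, and Immorlica et al.\ \cite{IKM},
Karlin \& Lei \cite{KL} and Ezra et al.\ \cite{EFK} studied employers who watch a
common stream of candidates. Collins \& McNamara \cite{CM} let an infinite
population deplete a pool of jobs with common, observable values. Eriksson et
al.\ \cite{ESS} obtained expected rank asymptotic to $\sqrt N$ in a two-sided
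game of $N$ rounds, where the loss comes from the need for mutual consent. Their
population is so large that partners never run out, and they leave open the small
market, in which a player does not know whether another meeting will occur.

Our starting point is the ``zeitnot'' market of Kyshakevych, Prykarpatsky,
Blackmore \& Tverdokhlib \cite{KPBT}. There two clients run at the same pace
through one bank portfolio, judged by one or two criteria, while the bank charges
for returned packages and rewards a successful purchase. That paper ends by
calling for an analysis with many buyers and more criteria. With many buyers the
portfolio is used up, so the time available to each buyer is set by the haste of
the others. We analyze this feedback. Two features of \cite{KPBT} are changed for
the purpose. Buyers minimize the expected sum of ranks, since only one of them
could obtain a commonly best package. Their rankings are also private and
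independent, since with common rankings all complete allocations have the same
mean rank.

In the model of Section 3.1, with $m\leq N$ buyers, fixed $d$ and no purchases in
the first round, we prove that the mean expected sum of ranks in \emph{every}
Nash equilibrium satisfies
\begin{equation}\label{main}
\bar R\asymp N^{1-\frac1{d+1}}\,(N-m+1)^{-\frac1{d(d+1)}} .
\end{equation}
For $m=1$ this is the order found in \cite{CMRS,SC}. For $m=N$ it is the order
for a lone buyer with one more criterion. If $m/N\to\rho<1$, we find the leading
constant: asymptotically, each buyer faces the classical problem for a smaller
portfolio, whose size is given by an explicit integral.

For $m=N$ the extra loss is avoidable. The best coordinated search has loss of
order $\log^2N$ for $d=1$ and $N^{1-1/d}$ for $d\geq2$. Hence even the best
equilibrium is worse by a factor of order $\sqrt N/\log^2N$ or $N^{1/(d(d+1))}$,
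respectively. No schedule of fees for passing, combined with a flat purchase
gift, reduces this order. The bank can nevertheless reduce the factor to a
constant by fixing in advance the round from which each client may buy.

We know of no earlier estimates of this kind for a finite, depleting portfolio.
We assume neither symmetry nor subgame perfection of the equilibrium. The proof
of (\ref{main}) carries the value of the game from the last few buyers back to
the first round, with a supermartingale for the lower bound and a submartingale
for the upper bound.

\section{Elements of Rank Stopping Theory}

Fix $d\geq1$ and put $\beta=1/(d+1)$ and $\gamma=d/(d+1)$. The letters $c,C$
denote positive constants that depend only on $d$ and may change from line to
line. The sign $\asymp$ means equality up to such factors.

Suppose that $N$ objects carry $d$ independent uniform rankings, rank $1$ being
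the best. Let $r_n$ be the vector of ranks of the $n$th inspected object among
the first $n$. It is classical \cite{CMRS} that the $r_n$ are independent and
uniform on $\{1,\dots,n\}^d$. Given $r_1,\dots,r_n$, the expected sum of the
absolute ranks of the $n$th object is $(N+1)X_n$, where
\[
X_n=|r_n|/(n+1)
\]
and $|r_n|$ is the sum of the coordinates. Put $G_n(v)=E(v-X_n)_+$, so that
$E\min(X_n,v)=v-G_n(v)$.

\begin{lemma}\label{offer}
For $v\geq0$,
\begin{equation}\label{up}
P\{X_n\leq v\}\leq(1+1/n)^dv^d/d!.
\end{equation}
For $0\leq v\leq1$,
\begin{equation}\label{low}
P\{X_n<v\}\geq(v-d/n)_+^d/d!,\qquad E[X_n;X_n<v]\geq\gamma v\,P\{X_n<v\}.
\end{equation}
For $n,h\geq0$,
\begin{equation}\label{prophet}
E\min(1,X_{n+1},\dots,X_{n+h})\geq c(h+1)^{-1/d}.
\end{equation}
\end{lemma}

\begin{proof}
Exactly $\binom sd$ vectors of $d$ positive integers have sum at most $s$, and
$(s-d+1)_+^d\leq d!\binom sd\leq s^d$. This gives (\ref{up}). For $0<v\leq1$, the
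event $X_n<v$ means $|r_n|\leq s$, where $s=\lceil(n+1)v\rceil-1\leq n$. All
$\binom sd$ vectors then lie in $\{1,\dots,n\}^d$, and their coordinate sums add
up to
\[
\sum_{j\leq s}j\binom{j-1}{d-1}=d\binom{s+1}{d+1}=\gamma(s+1)\binom sd .
\]
Since $s+1\geq(n+1)v$, both parts of (\ref{low}) follow. By (\ref{up}) and a
union bound, the minimum in (\ref{prophet}) exceeds $\frac12(2h+2)^{-1/d}$ with
probability at least $1/2$.
\end{proof}

Integration in $v$ gives
\begin{equation}\label{G}
(\min(v,1)-d/n)_+^{d+1}\leq(d+1)!\,G_n(v)\leq(1+1/n)^dv^{d+1}.
\end{equation}

Consider a lone buyer who has passed $n$ of exactly $T$ offers. She loses $X_s$
by buying offer $s$ and loses $d$ by buying nothing. Her optimal expected loss
$w(n,T)$ satisfies
\[
w(T,T)=d,\qquad w(n-1,T)=w(n,T)-G_n(w(n,T)).
\]
For $T\geq2$ it is optimal to pass the first offer, because
$w(1,T)\leq d/2=X_1$. For $0\leq z<1$ define
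\begin{equation}\label{Cy}
\begin{array}{lll}
C_1=1/z_1, & y_1(z)=\prod_{j:\,z_j\leq z}(z_j/z), &
z_j=\prod_{l\geq j}\left(\frac l{l+2}\right)^{1/(l+1)},\\[6pt]
C_d=((d+1)!/d)^{1/d}, & y_d(z)=(1-z)^{1+1/d}, & d\geq2,
\end{array}
\end{equation}
and put $y_d(z)=0$ for $z\geq1$. Each $y_d$ is continuous; for $d=1$ this uses
$1-z_j\sim2/j$. The next lemma is essentially contained in \cite{CMRS,SC}. We
prove it in the form that we need.

\begin{lemma}\label{solo}
{\rm(a)} For $0\leq n\leq T$, $w(n,T)\asymp(T-n+1)^{-1/d}$.

{\rm(b)} As $T\to\infty$, $T^{1/d}w(0,T)\to C_d$. If $\delta_T=O(T^{-2})$, then,
uniformly in $n\leq T$,
\[
P\{X_s>w(s,T)+\delta_T\text{ for }2\leq s\leq n\}=y_d(n/T)+o(1).
\]
\end{lemma}

\begin{proof}
Write $w_s=w(s,T)$. The lower bound in (a) follows from (\ref{prophet}). For the
upper bound we may assume $h=T-n\geq4d$. If $s\geq h/2$ and $w_s\geq4d/h$, then
$G_s(w_s)\geq cw_s^{d+1}$ by (\ref{G}), so $w_{s-1}^{-d}\geq w_s^{-d}+c$.
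Applying this to the last $\lfloor h/2\rfloor$ offers shows that $w_n<4d/h$ or
$w_n^{-d}\geq ch$.

In (b), monotonicity reduces the second assertion to $n=\lfloor zT\rfloor$ with
fixed $z<1$. Let $d\geq2$ and $\varepsilon>0$. For
$\varepsilon T\leq s\leq T-\sqrt T$, part (a) gives $w_s\to0$ and
$sw_s\to\infty$. Hence $w_{s-1}^{-d}-w_s^{-d}\to d/(d+1)!$ by (\ref{G}). These
increments are bounded for $s<\varepsilon T$, and $w_s^{-d}=O(\sqrt T)$ for
$s\geq T-\sqrt T-1$. Therefore $w_s^{-d}=d(T-s)/(d+1)!+o(T)$ uniformly in $s$. By
Lemma \ref{offer}, $P\{X_s\leq w_s+\delta_T\}$ equals $(1+1/d+o(1))/(T-s)$ for
$\varepsilon T\leq s\leq zT$, and it is $O(1/T)$ for smaller $s$. Both assertions
follow.

For $d=1$ put $g_s=(s+1)w_s$, and let $s_j$ be the first $s$ with $g_s\geq j$.
When $\lfloor g_s\rfloor=j\leq s$, the recursion reads
\[
g_{s-1}-\frac j2=\frac{s-j}{s+1}\left(g_s-\frac j2\right).
\]
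By (a), for fixed $j$ the ratio $s_j/T$ stays away from $0$ and $1$, and
$\limsup(1-s_j/T)\leq C/j$. The recursion gives
$(s_j/s_{j+1})^{j+1}\to j/(j+2)$. Thus $s_j/T\to z_j$ and
$w_0=w_{s_1-1}\sim1/(z_1T)$. The probability of buying is $j/s$ for
$s_j\leq s<s_{j+1}$, which yields $y_1$. Finally, $g_s-g_{s-1}\geq w_0\geq c/T$,
so the perturbation $\delta_T$ moves each $s_j$ by $O(1)$.
\end{proof}

The following functions will supply our submartingale. They are versions of
$v^{d+1}$ corrected for the discreteness of the ranks.

\begin{lemma}\label{Phi}
There are convex increasing functions $\Phi_0\leq\Phi_1\leq\cdots$ on $[0,d]$,
with $\Phi_n(v)\asymp v^{d+1}$ uniformly in $n$, such that for $n\geq2$ and
$0\leq\theta<2d/3$,
\begin{equation}\label{Phiineq}
P\{X_n>\theta\}\geq4^{-d},\qquad
\Phi_{n-1}(\theta-G_n(\theta))\leq P\{X_n>\theta\}\,\Phi_n(\theta).
\end{equation}
\end{lemma}

\begin{proof}
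There are $\lfloor(n+1)/3\rfloor\geq n/4$ integers in $[2(n+1)/3,n]$, which
proves the first inequality. For a large constant $\Lambda$ put
\[
\Phi_n(v)=v^{d+1}\exp\left(\Lambda v-\frac\Lambda{1+nv}\right).
\]
The function $e=v\Phi_n'/\Phi_n=d+1+\Lambda v+\Lambda nv/(1+nv)^2$ satisfies
$e\geq2$ and $ve'\geq-e$. Hence $v^2\Phi_n''/\Phi_n=e^2-e+ve'\geq0$.

Write $F=P\{X_n\leq\theta\}$, $G=G_n(\theta)$ and $x=n\theta$. If $F=0$ there is
nothing more to prove. Otherwise $x\geq1/2$, so $(1+x)^2\leq9x^2$ and
\[
\log\frac{\Phi_n(\theta)}{\Phi_{n-1}(\theta-G)}\geq\frac{(d+1)G}\theta+\Lambda Q,
\qquad Q=G+\frac{\theta+(n-1)G}{9x^2}.
\]
Put $\epsilon=\theta^{d+1}+\theta^d/x$. Since $F\leq1-4^{-d}$, we have
$-\log(1-F)\leq F+CF^2$. Now (\ref{up}) and (\ref{G}) give
\[
-\log(1-F)\leq\theta^d/d!+C\epsilon,\qquad
(d+1)G/\theta\geq\theta^d/d!-C\epsilon;
\]
the second bound is trivial if $\theta>1$. It remains to check that
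$Q\geq c\epsilon$. If $x\leq2d^2$, then $Q\geq c\theta\geq c\epsilon$. If
$x>2d^2$, then $n\min(\theta,1)\geq2d$, so $G\geq c\theta^{d+1}$ and again
$Q\geq c\epsilon$.
\end{proof}

\section{Mathematical Market Model with a Depleting Portfolio}

\subsection{Model description}

There are $N\geq2$ packages and $m$ buyers, $1\leq m\leq N$. We put
\[
L=N-m+1 .
\]
Each buyer has $d$ rankings of the packages. All $md$ rankings are independent
uniform permutations, initially unknown to everybody.

Trading proceeds in rounds $n=1,2,\dots$ In each round the \emph{active} buyers,
those still in the market, take turns in order of index. At her turn a buyer is
offered a package drawn uniformly from the unsold packages not yet offered to
her. Equivalently, she follows her own random list and skips what has been sold.
She sees the $d$ ranks of this package among her $n$ offers. She then either buys
it and leaves, or passes it for good. If there is nothing to offer her, she is
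\emph{stranded} and leaves. After each round the bank announces who has bought
and who has been stranded. Nothing else is observed; in particular, packages
carry no labels.

The first offer serves as a benchmark and must be passed. For $m=N$ this rule
excludes the degenerate equilibrium in which everybody buys before making a
single comparison.

The loss $R_i$ of buyer $i$ is the sum of her $d$ ranks of the purchased package,
or $d(N+1)$ if she is stranded. Put $\bar R=m^{-1}\sum_iER_i$. The game is finite
and has perfect recall, so it has a Nash equilibrium in behavior strategies.

The bank may also impose a \emph{tariff}. This consists of a fee $\alpha_n\geq0$
for passing in round $n$ and a gift $\alpha_0\geq0$ for any purchase. Buyers then
minimize the expectation of their loss plus fees minus gift, while $\bar R$
continues to count ranks only.

\begin{theorem}\label{T1}
For all $N\geq2$ and $1\leq m\leq N$, every Nash equilibrium of the market
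without a tariff satisfies
\[
c\,N^{\frac d{d+1}}L^{-\frac1{d(d+1)}}\leq\bar R\leq
C\,N^{\frac d{d+1}}L^{-\frac1{d(d+1)}} .
\]
The lower bound holds, with the same $c$, for every Nash equilibrium under every
tariff.
\end{theorem}

\subsection{Associated Markov process}

The \emph{stock} $a$ is the current number of unsold packages. The
\emph{counter} $b_i$ is the number of unsold packages that buyer $i$ has passed.
The next lemma also covers \emph{joint rules}, in which each decision may use
everything observed so far by all the buyers.

\begin{lemma}\label{reduce}
The market is equivalent to the following process. The buyers have independent
copies $(r_{i,n},X_{i,n})_{n\geq1}$ of the sequence of Section 2. A pass raises
the buyer's counter by one. A sale from stock $a$ lowers the counter of each
other active buyer $i$ by one with probability $b_i/a$, independently. A buyer is
stranded if $b_i=a$ at her turn. Moreover $ER_i=(N+1)EZ_i$, where $Z_i=X_{i,n}$
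if $i$ buys in round $n$, and $Z_i=d$ if she is stranded.
\end{lemma}

\begin{proof}
Offers do not depend on the ranks of unseen packages. We may therefore assign a
buyer's ranks to the packages in the order in which she sees them, which proves
the assertions about ranks.

Condition on the unsold set and on all past observations, decisions and counter
values. We claim that the sets $B_i$ of unsold packages passed by the active
buyers are then independent uniform subsets of sizes $b_i$. A pass adds a uniform
new element to one set and preserves the claim. A package bought by $l$ is
uniform outside $B_l$. It is thus uniform in the unsold set and independent of
the other $B_i$, and it belongs to them independently with probabilities $b_i/a$.
Given this package and these events, what remains of the other sets is again
independent and uniform.
\end{proof}

From now on losses and tariffs are divided by $N+1$. By adding a constant to all
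losses, we treat the gift $\alpha_0$ as a fee for being stranded.

A \emph{public history} lists the outcomes (pass, purchase or stranding) of all
turns up to some moment. Let $H_n$ be the public history after round $n$, and let
$k_n$ and $a_n$ be the number of active buyers and the stock at that time. The
stock always exceeds the number of active buyers by at least $N-m$, with equality
until the first stranding.

Say that an active buyer \emph{intends} to buy in round $n$ if her strategy would
buy when shown $r_{i,n}$. Drive each counter by its own independent coins. The
occurrence of a given public history is an intersection of conditions, each of
which involves only the coins of one counter, or only the ranks and private
randomization of one buyer. These $2m$ sources therefore remain independent given
any public history.

In particular, given $H_{n-1}$, the intentions in round $n$ are independent. Let
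$F_i$ be the probability that $i$ intends to buy, and let $\bar F_n$ be the mean
of $F_i$ over the active buyers. Let $\pi_i$ be the probability that $i$ receives
an offer in round $n$. This event is independent of $X_{i,n}$ and of her
intention.

Fix an equilibrium with law $P$. Let $P^i$ be the law when $i$ never buys and the
others keep their strategies. For a history in which $i$ is still active,
\begin{equation}\label{change}
P(H_n)=P^i(H_n)\prod_{s\leq n}\bigl(1-F_i(H_{s-1})\bigr).
\end{equation}
Under $P^i$ her ranks are independent of the public history. Her optimal expected
further loss is thus a function $V_i(H_n)$ of the public history alone, and for
$n\geq2$
\begin{equation}\label{bellman}
\begin{aligned}
V_i(H_{n-1})&=\pi_i\,E\min(X_n,\theta_i)+(1-\pi_i)(d+\alpha_0),\\
\theta_i&=\alpha_n+E^i[V_i(H_n)\mid H_{n-1},\ i\text{ has an offer in round }n].
\end{aligned}
\end{equation}
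For $n=1$ the minimum is replaced by $\theta_i$. At every history of positive
$P$-probability she attains this value. So, for $n\geq2$, she almost surely
intends to buy if $X_{i,n}<\theta_i$ and to pass if $X_{i,n}>\theta_i$. If
$\pi_i=0$, we set $\theta_i=F_i=0$.

Let $T^i$ be the last round in which $i$ has an offer. Without a tariff, for
$T\geq\max(n,2)$,
\begin{equation}\label{compare}
w(n,T)-d\,P^i\{T^i>T\mid H_n\}\leq V_i(H_n)\leq w(n,T)+d\,P^i\{T^i<T\mid H_n\}.
\end{equation}
Indeed, she can follow the lone buyer's optimal rule, and the lone buyer can
follow hers by simulating the market.

The exhaustion of the buyers' lists is measured by the \emph{clock}
\[
t_n=\sum_{s=1}^n1/a_s\qquad(1/0=\infty).
\]
Let $a_{i,s}\in[a_s,a_{s-1}]$ be the stock at the turn of $i$ in round $s$, and
put $t_{i,n}=\sum_{s\leq n}1/a_{i,s}$. Then $t_n-1/a_n\leq t_{i,n}\leq t_n$. Let
$p_{i,s}$ be the probability that she is stranded at that turn, given the public
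history up to it.

\begin{lemma}\label{clock}
The following hold for every profile of strategies.

{\rm(a)} $p_{i,n+1}\leq t_{i,n}$. If $t_n\leq1$, then also
$p_{i,n+1}\leq\exp(-a_{i,n+1}(1-t_n)^2)$.

{\rm(b)} If $i$ is active after round $n$, then
$E[a_n-b_i\mid H_n]\leq1+a_n\bigl(1-t_n+\sum_{s\leq n}p_{i,s}\bigr)$.

{\rm(c)} Let $A\geq1$ and $x>0$. The probability that $i$ is active after some
round $n$ with $a_n\geq A$ and $t_n\geq1+x+1/A$ is at most $e^{-Ax^2}$. This also
holds for joint rules.
\end{lemma}

\begin{proof}
Let $Y$ be $b_i/a$ minus the sum of $1/a_{i,s}$ over her passes so far. A pass
leaves $Y$ unchanged. A sale to another buyer that leaves stock $j$ changes $Y$
by a centered variable with values in an interval of length $1/j$. By Hoeffding's
lemma \cite{Ho}, it multiplies $Ee^{\lambda Y}$ by at most
$e^{\lambda^2/(8j^2)}$. Since $\sum_{j\geq A}j^{-2}\leq2/A$ and the event in (c)
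forces $Y\leq-x$, the maximal inequality for the exponential supermartingale
gives (c).

Now condition on a public history. The sales become deterministic, and the law of
$b_i$ is obtained by the same transitions, together with conditioning on $b_i<a$
at each of her turns. Such conditioning removes the largest possible value. It
therefore cannot raise $EY$, or $Ee^{\lambda Y}$ for $\lambda\geq0$, and it
lowers $EY$ by at most $p_{i,s}$. Thus
\[
-\sum_sp_{i,s}\leq EY\leq0,\qquad Ee^{\lambda Y}\leq e^{\lambda^2/(4a)} .
\]
The lower bound gives (b). Markov's inequality, applied to $b_i/a$ and to
$e^{\lambda Y}$ with $\lambda=2a(1-t_n)$, gives (a).
\end{proof}

Call a turn in round $n$ with stock $a$ \emph{early} if
$1-t_{n-1}\geq\frac12a^{-1/3}$. In particular, it is early if $t_{n-1}\leq1/2$.

\begin{lemma}\label{rare}
Let $A\geq1$. Count each stranding at an early turn with stock $a\geq A$ with
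weight $a$. Given any $H_n$, the expected total weight of such strandings after
round $n$ is at most $C\exp(-cA^{1/3})$.
\end{lemma}

\begin{proof}
Consider the early turns with $2^j\leq a<2^{j+1}$. A round contains at most
$2^{j+1}$ of them, because the number of buyers yet to move is at most the stock.
A round that contains one starts with clock below $1$ and advances it by more
than $2^{-j-1}$. So there are at most $2^{j+1}$ such rounds. By Lemma
\ref{clock}(a), these turns contribute at most $8^{j+1}\exp(-2^{j/3}/4)$. Now sum
over $j$ with $2^{j+1}>A$.
\end{proof}

\subsection{Asymptotic analysis}

We begin with an equilibrium under an arbitrary tariff, and consider only
histories of positive probability. Put
\[
S_n=E\Bigl[\sum_{i\text{ active after round }n}\min(Z_i,1)\Bigm|H_n\Bigr].
\]
The exponent in Theorem \ref{T1} comes from the following inequality.

\begin{lemma}\label{round}
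If $k_{n-1}\geq1$ and $\bar F_n<1$, then
$S_{n-1}\geq(1-\bar F_n)^{-\gamma}E[S_n\mid H_{n-1}]$.
\end{lemma}

\begin{proof}
The case $n=1$ is trivial. For $n\geq2$ put $q_i=\min(\theta_i,1)$. Buyer $i$
buys every offer with $X_{i,n}<q_i$, and every other purchase has truncated loss
at least $q_i$. By (\ref{low}), her departure in round $n$ contributes at least
$\gamma\pi_iq_iF_i+1-\pi_i$ to $S_{n-1}$. Since fees are nonnegative, she
contributes at most $\pi_i(1-F_i)q_i$ to $E[S_n\mid H_{n-1}]$.

Put $f=\bar F_n/(1-\bar F_n)$ and
$e_i=\gamma q_i(F_i-\bar F_n)/(1-\bar F_n)$. As $e_i\leq1$,
\[
S_{n-1}-(1+\gamma f)E[S_n\mid H_{n-1}]\geq\sum_i(\pi_ie_i+1-\pi_i)\geq\sum_ie_i .
\]
If $q_i<q_l$, then
$F_i\leq P\{X_n\leq\theta_i\}\leq P\{X_n<\theta_l\}\leq F_l$. Chebyshev's sum
inequality therefore gives $\sum_ie_i\geq0$. Finally,
$1+\gamma f\geq(1+f)^\gamma=(1-\bar F_n)^{-\gamma}$.
\end{proof}

\begin{lemma}\label{transfer}
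There is a constant $K\geq8$ with the following property. Suppose that $H_\ell$
contains no stranding, $t_\ell\leq1/2$ and $k_\ell>KL$. Then there are a stopping
time $\tau\geq\ell$ and an event $\mathcal E$ with
$P(\mathcal E\mid H_\ell)\geq3/4$, on which $k_\tau\geq1$, such that
\begin{equation}\label{tr}
S_\ell\geq(k_\ell/2)^\gamma\,E[k_\tau^{-\gamma}S_\tau;\ \mathcal E\mid H_\ell].
\end{equation}
On $\mathcal E$, either
\begin{equation}\label{alt}
k_\tau^{-\gamma}S_\tau\geq cL^{-\beta/d},\qquad\text{or}\qquad
t_\tau>\tfrac12\ \text{ and }\ k_\tau^{-\gamma}S_\tau\geq c\,k_\tau^{\beta-2/(3d)} .
\end{equation}
\end{lemma}

\begin{proof}
We work conditionally on $H_\ell$. Let $\tau$ be the first $n\geq\ell$ such that
a stranding has occurred by the end of round $n$, or one of the following holds:
\[
\text{(A) }k_n\leq KL;\qquad\text{(B) }\bar F_{n+1}>1/2;\qquad
\text{(C) }1-t_n<a_n^{-1/3}.
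\]
Put $M=\prod_{\ell<n\leq\tau}(1-\bar F_n)^{-1}$. Lemma \ref{round} and optional
stopping give $S_\ell\geq E[M^\gamma S_\tau]$. Let $\mathcal E$ be the event that
nobody is stranded by round $\tau$, that $k_n\geq k_{n-1}/4$ for
$\ell<n\leq\tau$, and that $Mk_\tau\geq k_\ell/2$. Then (\ref{tr}) holds.

To estimate $P(\mathcal E)$, let $\tilde k_n\geq k_n$ be the number of active
buyers who intend to pass in round $n$. Put
\[
\xi_n=\frac{\tilde k_n}{(1-\bar F_n)k_{n-1}}-1\qquad(\ell<n\leq\tau),
\]
and $\xi_n=0$ otherwise. On $\{\tau\geq n\}$ the earlier $\xi_s$ are determined
by $H_{n-1}$, so the $\xi_n$ are centered and orthogonal. Independence of the
intentions gives, on the same event,
\[
E[\xi_n^2\mid H_{n-1}]\leq4\bar F_n/k_{n-1}
\leq4E[k_{n-1}-k_n\mid H_{n-1}]/k_{n-1}^2 .
\]
Hence $E\sum\xi_n^2\leq4\sum_{j\geq1}\max(j,K)^{-2}\leq C/K$. Outside an event of
probability $C/K$ we thus have $|\sum\xi_n|\leq1/4$ and $\sum\xi_n^2\leq1/4$. It
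follows that $\prod(1+\xi_n)\geq e^{-1/2}>1/2$ and $\tilde k_n\geq k_{n-1}/4$.
The stock then stays at least $a_{n-1}/4\geq K/4$ during each round
$\ell<n\leq\tau$. As (C) fails at $n-1$, all turns of these rounds are early. By
Lemma \ref{rare}, discarding a further probability $C\exp(-cK^{1/3})$ excludes
strandings. Then $\tilde k_n=k_n$ and $Mk_\tau=k_\ell\prod(1+\xi_n)$, so
$\mathcal E$ occurs. We now fix $K$ so large that $P(\mathcal E)\geq3/4$.

It remains to prove (\ref{alt}). On $\mathcal E$ we have $k_\tau\geq KL/4$. In
case (A), each buyer has at most $a_\tau\leq(K+1)L$ further offers. By
(\ref{prophet}),
\[
k_\tau^{-\gamma}S_\tau\geq ck_\tau^\beta L^{-1/d}\geq cL^{-\beta/d}.
\]
In case (B), a buyer who intends to buy in round $\tau+1$ has
$Z_i\geq X_{i,\tau+1}$, and $P\{X_n\leq1/8\}\leq1/4$ for every $n$. Hence
$S_\tau\geq k_\tau/32$, and the first alternative holds again.

Suppose finally that (C) holds and (A) fails. Then $t_\tau>1/2$ and
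$a_\tau\leq2k_\tau$. On $\mathcal E$ all turns so far were early, so
$p_{i,s}\leq\exp(-a_s^{1/3}/4)\leq C/(a_sa_\tau)$ for $s\leq\tau$. Since
$t_\tau\leq2$, Lemma \ref{clock}(b) gives
$E[a_\tau-b_i\mid H_\tau]\leq a_\tau^{2/3}+C$. Buyer $i$ has at most
$a_\tau-b_i$ further offers, and her future ranks are independent of this number.
By (\ref{prophet}) and Jensen's inequality, $S_\tau\geq ck_\tau^{1-2/(3d)}$.
\end{proof}

Next we show that the market nearly clears before the clock has advanced far. Let
$K_1\geq K$ be a sufficiently large constant depending only on $d$. Let $\sigma$
be the first $n\geq0$ such that $k_n\leq K_1L$, or $t_n>1/10$, or a stranding has
occurred.

\begin{lemma}\label{clear}
$Ek_\sigma\leq CL$.
\end{lemma}

\begin{proof}
Put $\eta=\min(\beta,1/3)$ and $\varphi(k)=k^{-1}(k/L)^\eta\leq1$. Let $n<\sigma$
and $k=k_n$, and apply Lemma \ref{transfer} with $\ell=n$. The exponent
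$\beta-2/(3d)$ is nonnegative for $d\geq2$ and equals $-1/6$ for $d=1$. In both
cases we obtain
\[
S_n\geq ck\varphi(k)^{1/d}\geq cK_1^\eta .
\]
On the other hand, $S_n\leq\sum_iq_i+\sum_i(1-\pi_i)$, where $q_i$ and $\pi_i$
refer to round $n+1$. The last sum is at most $C$ by Lemma \ref{rare}. For large
$K_1$, the mean of the $q_i$ is therefore at least $c\varphi(k)^{1/d}$. By
(\ref{low}) and convexity,
\begin{equation}\label{speed}
\bar F_{n+1}\geq c\varphi(k_n)\qquad\text{if }n<\sigma\text{ and }n\geq C/\varphi(k_n).
\end{equation}

Let $\nu_j$ count the times $n<\sigma$ with $2^jL<k_n\leq2^{j+1}L$, and put
$\varphi_j=\varphi(2^{j+1}L)$. At each such time with $n\geq C/\varphi_j$, the
expected decrease of $k_n$ is at least $c2^jL\varphi_j$ by (\ref{speed}). The
total decrease over these times is at most $2^{j+1}L$. So, given any $H_n$, the
expected part of $\nu_j$ from time $n$ onwards is at most $C/\varphi_j$.
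Expanding $\nu_j^p$ over ordered times and conditioning successively gives
$E\nu_j^p\leq p!\,(C/\varphi_j)^p$. With $p=\lceil2/\eta\rceil$ this means
\[
\|\nu_j/(2^jL)\|_p\leq C2^{-j\eta}.
\]
If $k_\sigma>2^JL$, then $t_\sigma\leq2^{-J}+\sum_{j\geq J}\nu_j/(2^jL)$. By the
inequalities of Minkowski and Markov, for $J\geq5$,
\[
P\{t_\sigma>1/10,\ k_\sigma>2^JL\}\leq C2^{-J\eta p}\leq C4^{-J}.
\]
Thus $E[k_\sigma;t_\sigma>1/10]\leq CL$. A stranding in round $\sigma$ occurs at
an early turn with stock at least $k_\sigma$, so this case contributes at most
$C$ by Lemma \ref{rare}. In the remaining case $k_\sigma\leq K_1L$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T1}]
If $m\leq KL$, then $L\asymp N$, and the claim $\bar R\geq cN^{1-1/d}$ follows
from (\ref{prophet}). Otherwise apply Lemma \ref{transfer} with $\ell=0$. By
Lemma \ref{clear} there is a constant $x$ with $P\{k_\sigma\leq xL\}\geq3/4$.
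Consider the event $\mathcal E\cap\{k_\sigma\leq xL\}$, which has probability at
least $1/2$. If the second alternative of (\ref{alt}) holds there, then
$\tau\geq\sigma$, and so
\[
k_\tau^{\beta-2/(3d)}\geq k_\tau^{-\beta/d}\geq(xL)^{-\beta/d}.
\]
Hence (\ref{tr}) gives $S_0\geq cm^\gamma L^{-\beta/d}$, and
$\bar R\geq(N+1)S_0/m\geq cN^\gamma L^{-\beta/d}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{T1}]
Now there is no tariff. We first show that
\begin{equation}\label{nopanic}
\theta_i<2d/3\qquad\text{for all active }i\text{ in all rounds }2\leq n\leq\sigma .
\end{equation}
In such a round $\pi_i\geq9/10$ by Lemma \ref{clock}(a). A buyer who passes may
buy her next offer, whose mean loss is $d/2$. By Lemma \ref{clock}(a) again,
\[
\theta_i\leq\frac d2+\frac d2\Bigl(\frac1{10}+\frac{10}9E[1/a_{i,n}\mid H_{n-1}]\Bigr).
\]
It suffices to bound the last expectation by $1/10$. Put $k=k_{n-1}>K_1$. For the
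first $\lfloor k/2\rfloor$ buyers to move, $a_{i,n}\geq k/2\geq10$. By
(\ref{Phiineq}) each of them intends to pass with probability at least $4^{-d}$,
independently. If $Y$ of them do so, then $a_{i,n}\geq1+Y$ for every later buyer.
Chebyshev's inequality gives $E[1/(1+Y)]\leq C/k\leq1/10$ for large $K_1$. This
proves (\ref{nopanic}).

Let $C'$ bound all the $\Phi_n$. For $2\leq n\leq\sigma$ we have
$1-F_i\geq P\{X_n>\theta_i\}$. Convexity, (\ref{bellman}) and (\ref{Phiineq})
then give
\[
\Phi_{n-1}(V_i(H_{n-1}))\leq\pi_i(1-F_i)\Phi_n(\theta_i)+(1-\pi_i)C'.
\]
The same holds for $n=1$, where $F_i=0$. By Jensen's inequality,
\[
\Phi_n(\theta_i)\leq E[\Phi_n(V_i(H_n))\mid H_{n-1},\ i\text{ passes in round }n].
\]
Consider the process that equals $\Phi_n(V_i(H_n))$ while $i$ is active, $0$
after her purchase, and $C'$ after her stranding. We have shown that it is a
submartingale up to time $\sigma$. Summing over $i$,
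\begin{equation}\label{sub}
\sum_iV_i(H_0)^{d+1}\leq C\,E\sum_{i\text{ active}}V_i(H_\sigma)^{d+1}
+C\,E\,\#\{\text{strandings by round }\sigma\}.
\end{equation}
The stock is at least $L$ at every turn. By Lemma \ref{rare}, the last term is at
most $C\exp(-cL^{1/3})\leq CL^{-1/d}$.

We claim that $V_i(H_\sigma)\leq CL^{-1/d}$ for every active $i$. This is trivial
for $L<10$. Otherwise $t_\sigma\leq1/5$, and while $i$ is active the clock stays
below $1/2$ for $h=\lfloor L/4\rfloor$ further rounds. By Lemma \ref{clock}(a),
(\ref{compare}) and Lemma \ref{solo}(a),
\[
V_i(H_\sigma)\leq w(\sigma,\sigma+h)+dhe^{-L/4}\leq CL^{-1/d}.
\]
If $m\leq K_1L$, then $\sigma=0$ and $L\asymp N$, so this already proves the
theorem. Otherwise $m\geq N/2$. Then (\ref{sub}) and Lemma \ref{clear} give
$\sum_iV_i(H_0)^{d+1}\leq CL^{-1/d}$. By the power mean inequality,
$\bar R\leq(N+1)(CL^{-1/d}/m)^\beta\leq CN^\gamma L^{-\beta/d}$.
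\end{proof}

\subsection{Some conclusions}

The two martingale inequalities have a simple informal reading. A buyer's
threshold grows like the power $-1/(d+1)$ of the probability that she is still
searching. In a market with $m=N$ the last buyers have almost no choice, and the
chance of being among them is of order $1/N$. This small risk is enough to raise
the opening threshold to order $N^{-1/(d+1)}$. Theorem \ref{T1} also prices spare
stock. For $d=1$ it reads $\bar R\asymp\sqrt{N/(N-m+1)}$, so the mean rank stays
bounded exactly when the surplus $N-m$ is at least a fixed fraction of a large
portfolio.

\section{Markets with Excess Supply and with Coordinated Search}

\subsection{Asymptotic analysis under excess supply}

With $C_d$ and $y_d$ as in (\ref{Cy}), put
\[
J_d(\rho)=\int_0^1\frac{dz}{1-\rho+\rho\,y_d(z)},\qquad0\leq\rho<1 .
\]

\begin{theorem}\label{T2}
Let $N\to\infty$ and $m/N\to\rho\in[0,1)$. For every sequence of Nash equilibria
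of the market without a tariff, uniformly in $i$,
\[
ER_i=(1+o(1))\,C_d\,J_d(\rho)^{1/d}N^{1-1/d}.
\]
\end{theorem}

In other words, each buyer does asymptotically as well as a lone buyer who may
inspect only $N/J_d(\rho)$ of the packages. The case $m=1$ gives the constants of
\cite{CMRS,SC}. For $d=2$ and $\rho=1/2$, for example,
$J_2=\frac43(\pi/\sqrt3-\ln2)$, and the constant rises from $\sqrt3$ to about
$2.117$. The proof squeezes play between extreme best replies, an idea familiar
from games with strategic complementarities \cite{MR}.

\medskip
\begin{proof}
Put $\kappa=(1-\rho)/2$. For large $N$ the stock is always at least $\kappa N$.
Let empty rounds continue after all buyers have left, so that the clock always
advances by an amount in $[1/N,1/(\kappa N)]$. Let $T$ be the first $n$ with
$t_n\geq1$. For small $\varepsilon>0$, let $T_\varepsilon$ be the first $n$ with
$t_n>1-\varepsilon$. Then $0\leq T-T_\varepsilon\leq\varepsilon N+1$.

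Call a probability \emph{negligible} if it is $O(N^{-s})$ for every $s$, and
define
\begin{align*}
x^+&=\inf\{x:P\{T>xN\}\text{ is negligible}\},\\
x^-&=\sup\{x:P\{T<xN\}\text{ is negligible}\}.
\end{align*}
Clearly $\kappa\leq x^-\leq x^+\leq1$. We shall prove that both equal
$1/J_d(\rho)$.

We first pass from $P$ to $P^i$. From any round $n\leq T_\varepsilon$, a buyer
can count on $\lfloor\varepsilon\kappa N/2\rfloor$ further offers, up to an
exponentially small probability, by Lemma \ref{clock}(a). By (\ref{compare}),
Lemma \ref{solo}(a) and (\ref{up}), we have $\theta_i=O(N^{-1/d})$ and
$F_i=O(1/N)$ in these rounds, with constants depending on $\varepsilon$ and
$\rho$. Induction on the round in (\ref{change}) now gives $P^i(H)=O(P(H))$,
uniformly over the histories $H=H_{T_\varepsilon}$ in which $i$ is active. By
Lemma \ref{clock}(a) and (c), outside a negligible $P^i$-probability,
\[
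T_\varepsilon\leq T^i\leq T_\varepsilon+3\varepsilon N+1 .
\]
Fix $0<\delta<\kappa$ and put $T^\pm=\lfloor(x^\pm\pm\delta)N\rfloor$. Since
$\varepsilon$ was arbitrary,
\begin{equation}\label{horizon}
P^i\{T^i\notin[T^-,T^+]\}\ \text{ is negligible, uniformly in }i.
\end{equation}

By Markov's inequality, the histories $H_{n-1}$ given which this event has
$P^i$-probability above $N^{-2}$ have negligible $P^i$-probability. By
(\ref{change}), those among them in which $i$ is active also have negligible
$P$-probability. Fix $\varepsilon$ again and take a union bound over $i$ and $n$.
Outside a negligible $P$-probability we have $T\leq T^+$, nobody is stranded by
round $T_\varepsilon$, and for all active $i$ and all $2\leq n\leq T_\varepsilon$,
\[
\theta_i>w(n,T^+)-3dN^{-2},\qquad
\theta_i<w(n,T^-)+3dN^{-2}\quad\text{if }n\leq T^- .
\]
Here we used (\ref{compare}) and $\pi_i\geq1/2$.

Let $k_n^\pm$ count the buyers with $X_{i,s}>w(s,T^\pm)\mp3dN^{-2}$ for all
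$2\leq s\leq n$, and put $k_n^\pm=0$ for $n>T^\pm$. On the event just described,
$k_n^-\leq k_n\leq k_n^+$ and $a_n=N-m+k_n$ for $n\leq T_\varepsilon$. The
variables $k_n^\pm$ are binomial. By Lemma \ref{solo}(b) and Hoeffding's
inequality, $k_n^\pm/N=\rho y_d(n/T^\pm)+o(1)$ uniformly in $n$, outside a
negligible probability. Put
\[
I(z)=\int_0^z\frac{ds}{1-\rho+\rho y_d(s)} .
\]
Summing $1/a_n$ up to $T_\varepsilon$, we find that, outside a negligible
probability,
\[
(x^++\delta)\,I(T_\varepsilon/T^+)-o(1)\leq1-\varepsilon
\leq(x^--\delta)\,I(T_\varepsilon/T^-)+o(1).
\]
These inequalities bound $T_\varepsilon$, and hence $T$, from both sides. Use the
definitions of $x^\pm$ and then let $\varepsilon,\delta\to0$. This gives
\[
x^+\leq x^+I^{-1}(1/x^+),\qquad x^-\geq x^-I^{-1}(1/x^-).
\]
Hence $x^+\leq1/I(1)\leq x^-$, so $x^\pm=1/J_d(\rho)$. The theorem follows from
(\ref{horizon}), (\ref{compare}) with $n=0$, and Lemma \ref{solo}(b).
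\end{proof}

\subsection{Asymptotic analysis of coordinated search}

Let $m=N$. By a system of \emph{opening rounds} we mean that the bank announces,
before trading begins, a first round in which each buyer is allowed to buy.
Earlier offers must be passed. No payments are involved. Put
\[
\Psi_1(N)=\log^2N,\qquad\Psi_d(N)=N^{1-1/d}\quad(d\geq2).
\]

\begin{theorem}\label{T3}
Let $m=N\geq2$. Every joint rule has $\bar R\geq c\Psi_d(N)$. There are opening
rounds, depending only on $N$ and $d$, under which every Nash equilibrium has
$\bar R\leq C\Psi_d(N)$.
\end{theorem}

\begin{proof}
We start with the opening rounds. Put $\Gamma=\lfloor\log_2N\rfloor$. For
$0\leq g\leq\Gamma$, let group $g$ consist of the buyers $i$ with
$2^g\leq i<2^{g+1}$. Choose positive numbers $u_g$ with $\sum u_g\leq1/4$. Divide
the first rounds into consecutive windows of lengths
$h_g=\lfloor2^gu_g\rfloor$, in the order $g=\Gamma,\dots,0$. Group $g$ may buy
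from the start of window $g$ onwards.

During a window $g\geq1$ the stock is at least $2^g-1\geq2^{g-1}$, whatever the
strategies are, and window $0$ is empty. So the clock is at most $1/2$ throughout
the windows. By Lemma \ref{clock}(a), a member of group $g$ who keeps passing is
stranded by the end of her window with probability at most
$\sum_{j\geq g}2^j\exp(-2^j/8)\leq C2^{-g}$. By following the lone buyer's rule
within her window she secures $EZ_i\leq C(2^gu_g)^{-1/d}$; this is trivial if
$h_g\leq1$. In equilibrium she does at least as well, and therefore
\[
\bar R\leq C\sum_{g=0}^\Gamma2^g(2^gu_g)^{-1/d}.
\]
Take $u_g=1/(4\Gamma+4)$ for $d=1$, and $u_g=2^{(g-\Gamma)/2}/16$ for $d\geq2$.
The sum is then at most $C\Psi_d(N)$.

For $d\geq2$ the lower bound follows from (\ref{prophet}). Let $d=1$. We may
assume that $N$ is large. Put $A=\lceil\sqrt N\rceil$, and call a turn in round
$n$ \emph{counted} if its stock $a$ exceeds $A$ and $t_{n-1}\leq3$. If the $j$th
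turn from the end of round $n$ is counted, its stock is at least
$\max(j,a_n,A)$. The sum of $a^{-2}$ over the counted turns of that round is thus
at most $2/\max(a_n,A)$, and the sum over all counted turns is at most $8$. By
(\ref{G}), $E(\lambda/a-X_n)_+\leq\lambda^2/a^2$ for $\lambda>0$. Hence
\begin{equation}\label{lagr}
\sum_iEZ_i\geq\lambda\,E\sum_{\text{counted sales}}\frac1a-8\lambda^2 .
\end{equation}
The final stock equals the number of stranded buyers. If it exceeds $A$ with
probability at least $1/2$, then $\sum_iEZ_i\geq\sqrt N/2$. Otherwise, with
probability at least $1/2$, sales occur at all stocks $N,\dots,A+1$. By Lemma
\ref{clock}(c), they are all counted outside an event of probability $Ne^{-A}$.
The expectation on the right of (\ref{lagr}) is then at least $c\log N$, and
$\lambda=(c/16)\log N$ gives $\sum_iEZ_i\geq c\log^2N$. Since
$\bar R\geq\sum_iEZ_i$, the proof is complete.
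\end{proof}

\section{Concluding Remarks}

For $m=N$, Theorems \ref{T1} and \ref{T3} give the following orders of the mean
sum of ranks. The lone buyer is shown for comparison.

\begin{center}
\begin{tabular}{l|ccc}\hline
 & Lone buyer & Best joint rule, or opening rounds & Every free equilibrium\\\hline
$d=1$ & $1$ & $\log^2N$ & $N^{1/2}$\\
$d\geq2$ & $N^{1-1/d}$ & $N^{1-1/d}$ & $N^{1-1/(d+1)}$\\\hline
\end{tabular}
\end{center}

\noindent Scarcity alone thus costs at most a squared logarithm, while the haste
that it provokes costs a power of $N$. Fees for returned packages, including
progressive ones of the kind proposed in \cite{KPBT}, cannot improve the last
column. Opening rounds do, and they require no knowledge of the clients'
rankings.

Our proofs use the independence of the rankings, the announcement of departures
and the absence of labels on the packages. We have not determined the leading
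constant when $m/N\to1$, and we do not claim that the equilibrium is unique.
Markets with $m>N$, rankings with a common component, and the small two-sided
market of \cite{ESS} are not covered by our results.

\end{document}
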